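# A short proof of the minimax lower bound for meta-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learning algorithms are trained on several tasks and then evaluated on a new one. Lucas, Ren, Kameni, Pitassi and Zemel (2020) bounded the minimax error of all such algorithms from below, using a reduction to decoding, Fano's inequality and an identity for mutual information. In this work, we prove their theorem without these tools. We hold the training tasks fixed and apply the concavity of the logarithm once, to a finite sum. The resulting bound is stronger, because one of the two information terms disappears. A second short argument gives the original bound when the tasks are required to be distinct. We illustrate the result on meta linear regression, where we obtain matching lower and upper rates.

## 1 Introduction

A learner that has seen data from many tasks may hope to solve a new task from only a few examples. Lower bounds tell us how far this hope is justified for any algorithm.

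In this paper we revisit the main theorem of Lucas et al. (2020, Theorem 1). It bounds the minimax risk on a novel task in terms of two quantities: the information about that task in its own samples, and the information about it in the meta-training data. The original proof averages over orderings of a packing set, constructs a nearest-neighbour decoder, and passes from loss to decoding error by Markov's inequality. It then invokes Fano's inequality and splits the resulting mutual information in two.

Two observations make these steps unnecessary. First, the worst case ranges over the training tasks and the novel task separately. We may therefore fix the former, so that only one source of information remains. Second, separation of the packing bounds a sum of exponentiated losses by 2, and the logarithm of this sum controls the risk directly.

Our contributions are the following.

- We give a self-contained proof of the theorem in a few lines, with the same constants and without the meta-training term (Theorem 1, proved in Appendix A.1).
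- The original proof also bounds the average risk over distinct tasks. We recover this by one application of Jensen's inequality (Theorem 3).
- For meta linear regression, we close the gap between the lower and upper rates of Lucas et al., and shorten the proof of their upper bound (Theorems 4 and 5).

The first item is the complete proof of the main theorem and does not depend on the other two.

## 2 Related work

Lucas et al. (2020) follow Fano's method, which is surveyed by Scarlett and Cevher (2019). Gerchinovitz et al. (2020) give a short and general derivation of Fano's inequality, by reducing to Bernoulli distributions through data processing and then bounding the binary divergence. Substituting this into the original proof still leaves the reduction to error events and the splitting of the information.

Another line of work bounds the expected loss directly through its exponential moment. This idea goes back to the rate-distortion lower bound of Shannon (1959), and Zhang (2006) developed exponential inequalities of this kind for estimation. The result closest to our argument is the generalized Fano inequality of Majumdar (2023, Theorem 5.1). Our concavity step is the finite form of the same principle, Gibbs' inequality, and is not new. The shortest proof we can assemble from this literature applies such a bound to both datasets together, evaluates it on the packing, and splits the joint information by the chain rule. Our proof of Theorem 1 needs neither the general variational bound nor the joint information.

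It is also known that unrelated training tasks cannot help in the worst case. Konobeev et al. (2021) make this point, and note that the regression bound of Lucas et al. approaches the single-task bound as the parameter radius tends to infinity. Su et al. (2026) embed supervised learning in meta-learning, and Seo and Kim (2026) use independent pretraining tasks in a lower bound for in-context learning. We apply this idea to the general theorem, for every packing and every sample size. We have not seen this application, or the two-posterior calculation that proves Theorem 3, in earlier work.

## 3 Novel task risk

We work in the setting of Lucas et al. Let $\mathcal P$ be a set of distributions, or tasks. Each $P\in\mathcal P$ has a parameter $\theta_P$ in a metric space $(\Omega,\rho)$. The loss is $\ell(a,b)=\psi(\rho(a,b))$, where $\psi:[0,\infty)\to[0,\infty)$ is non-decreasing.

**Novel-task minimax risk.** The learner receives a meta-training set $S$, containing $n$ samples from each of the tasks $Q_1,\dots,Q_M$. It also receives a support set $Z$ of $k$ samples from a novel task $Q_{M+1}$. Given the tasks, all samples are independent. For a measurable estimator $\hat\theta_S(Z)$, define

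$$
r(\hat\theta;Q_1,\dots,Q_{M+1})=\mathbb E\,\ell\big(\hat\theta_S(Z),\theta_{Q_{M+1}}\big),
\qquad
R^*_{\mathcal P}=\inf_{\hat\theta}\ \sup_{Q_1,\dots,Q_{M+1}\in\mathcal P} r(\hat\theta;Q_1,\dots,Q_{M+1}).
$$

**Information.** All logarithms, including those in KL divergences, have base 2. Let $Y$ be uniform on $[J]=\{1,\dots,J\}$, let $V$ be any random variable, and write $p_j=\mathbb P(Y=j\mid V)$. As usual,

$$
H(Y\mid V)=\mathbb E\sum_{j:\,p_j>0} p_j\log\frac1{p_j}=\mathbb E\log\frac1{p_Y},
\qquad
I(Y;V)=\log J-H(Y\mid V)\ge0 .
$$

## 4 Information theoretic lower bounds

In this section we state the main theorem and a consequence in terms of sample sizes. We then discuss restrictions on the tasks. The proofs are in Appendix A.

**Theorem 1 (Minimax novel task risk lower bound).** *Let $P_1,\dots,P_J\in\mathcal P$, with $J\ge\max\{2,M+1\}$, satisfy $\rho(\theta_{P_i},\theta_{P_j})\ge2\delta$ for $i\ne j$. Let $\pi$ be a uniformly random ordering of $[J]$, and put $Y=\pi_{M+1}$. Given $\pi$, independently draw a vector $Z$ of $k$ i.i.d. samples from $P_Y$, and an $n\times M$ matrix $W$ whose $i$th column holds $n$ i.i.d. samples from $P_{\pi_i}$. Then*

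$$
R^*_{\mathcal P}\ \ge\ \psi(\delta)\left(1-\frac{I(Y;Z)+1}{\log J}\right), \tag{1}
$$

*and in particular*

$$
R^*_{\mathcal P}\ \ge\ \psi(\delta)\left(1-\frac{I(Y;W)+I(Y;Z)+1}{\log J}\right). \tag{2}
$$

Inequality (2) is the theorem of Lucas et al. To prove (1), we measure the losses $L_1,\dots,L_J$ against the $J$ candidate parameters in units of $\psi(\delta)$. At most one of them is below 1, so $\sum_jJ^{-L_j}\le2$. Concavity of the logarithm, with the posterior of $Y$ as weights, then gives the bound.

The proof of (1) uses only that $Y$ is uniform and that $Z$ is the support set of task $P_Y$. It therefore applies to every $M$, including $M\ge J$, and to fixed-design data.

**Corollary 2.** *If also $D_{\mathrm{KL}}(P_i\Vert P_j)\le\alpha$ for all $i,j$, then*

$$
R^*_{\mathcal P}\ \ge\ \psi(\delta)\left(1-\frac{k\alpha+1}{\log J}\right).
$$

This implies both corollaries of Lucas et al. In place of $k\alpha$, their first has $k\alpha+\frac{Mn\alpha}{J-1}$ and their second has $k\alpha+\log\frac{J}{J-M}$.

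### 4.1 Related and distinct tasks

Our proof uses only tasks from the packing. It remains valid if the supremum is restricted by any relatedness condition that all tuples from the packing satisfy, such as the KL condition in Corollary 2.

The definition of $R^*_{\mathcal P}$ allows tasks to repeat, and the proof of (1) takes advantage of this. The original argument also works when repetition is forbidden, since it bounds the average risk under $\pi$. That conclusion has a short proof too.

**Theorem 3 (Average risk over distinct tasks).** *In the setting of Theorem 1, every estimator satisfies*

$$
\mathbb E\,\ell\big(\hat\theta_W(Z),\theta_{P_Y}\big)\ \ge\ \psi(\delta)\left(1-\frac{I(Y;W)+I(Y;Z)+1}{\log J}\right).
$$

*The same holds for any sampling scheme under which $W$ and $Z$ are independent given $Y$.*

The last sentence covers the mixture sampling scheme of Lucas et al. In Theorem 3 the term $I(Y;W)$ cannot be dropped. For example, take distinct point masses as tasks, with $M=J-1\ge2$, $n=1$ and $k=0$. The learner then identifies the novel task by elimination, although $I(Y;Z)=0$.

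### 4.2 Comparison to i.i.d. learners

When $M=0$, Theorem 1 is the classical Fano bound for a single task, so every proof of the theorem must establish at least that bound. Our proof requires nothing further. Once the training tasks are fixed, the meta-training set serves only as a random seed for the estimator.

## 5 Analysis of meta linear regression

We now consider the linear model of Lucas et al., with squared Euclidean loss. The training tasks and the novel task generate

$$
y_i\sim\mathcal N(X_i\theta_i,\sigma_1^2I)\quad(1\le i\le M),
\qquad
y\sim\mathcal N(X\theta,\sigma^2I).
$$

The designs $X_i\in\mathbb R^{n\times d}$ and $X\in\mathbb R^{k\times d}$ are known, and all parameters range over the unit ball. We write $R^*_{LR}$ for the novel-task minimax risk.

### 5.1 Minimax lower bounds

**Theorem 4 (Meta linear regression lower bound).** *If $d\ge3$ and $X^\top X\preceq k\gamma^2I$, then for all $M$ and $n$,*

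$$
R^*_{LR}\ \ge\ \frac1{108}\min\left\{1,\frac{d\sigma^2}{\gamma^2k}\right\}.
$$

The proof is in Appendix A.4. The rate of Lucas et al. has $k+2^{-d}Mn$ in place of $k$. Truncation at a constant is necessary in either version, because the zero estimator has risk at most 1.

### 5.2 Minimax upper bounds

Assume that $ns_1^2I\preceq X_i^\top X_i\preceq\kappa^2ns_1^2I$ and $X^\top X\succeq ks_2^2I$, with $s_1,s_2>0$. For a prior variance $\sigma_\theta^2>0$, put

$$
V_i=\sigma_\theta^2X_iX_i^\top+\sigma_1^2I,\qquad H_i=X_i^\top V_i^{-1}X_i,\qquad T=\Big(\sum_{i=1}^MH_i\Big)^{-1},
$$

and let $F=\sigma^{-2}X^\top X$ and $G=(\sigma_\theta^2I+T)^{-1}$. The hierarchical maximum-a-posteriori estimator of Lucas et al. is

$$
\hat\theta=(F+G)^{-1}\big(\sigma^{-2}X^\top y+G\hat\tau\big),
\qquad
\hat\tau=T\sum_{i=1}^MX_i^\top V_i^{-1}y_i .
$$

**Theorem 5 (Meta linear regression upper bound).** *For all parameters in the unit ball,*

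$$
\mathbb E\Vert\hat\theta-\theta\Vert^2\le\frac d\lambda+\frac{4\kappa^4}{\sigma_\theta^4\lambda^2},
\qquad\text{where}\quad
\lambda=\frac{ks_2^2}{\sigma^2}+\frac{Mn}{n(M+\kappa^2)\sigma_\theta^2+\sigma_1^2/s_1^2}.
$$

The proof is in Appendix B. Lucas et al. state their bound as $O(d\sigma^2C^{-2}D)$, where $C=\sigma^2\lambda/s_2^2$ and $D\ge k$. Since $C\le k+\sigma^2/(s_2^2\sigma_\theta^2)=O(D)$, Theorem 5 implies it, with a constant independent of $d,M,n,k$.

For fixed variances and design constants, and $k\ge d\ge3$, Theorems 4 and 5 give $R^*_{LR}=\Theta(d/k)$ uniformly in $M$ and $n$. Lucas et al. suspected that the gap between their rates came from the lower-bound technique, and this confirms it.

## 6 Conclusion

The minimax lower bound for meta-learning follows from fixing the training tasks and using the concavity of the logarithm once. The argument also explains the meta-training term in the original bound. That term measures what the learner gains by ruling out tasks it has already seen, and it is not needed when tasks may repeat.

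## Appendix A: Lower bound proofs

### A.1 Proof of Theorem 1

We may assume $\psi(\delta)>0$. Fix an estimator, let every training task be $P_1$, and draw the meta-training set $S$ independently of $(Y,Z)$. Put

$$
L_j=\frac{\ell(\hat\theta_S(Z),\theta_{P_j})}{\psi(\delta)},
\qquad
q_j=\mathbb P(Y=j\mid Z)=\mathbb P(Y=j\mid S,Z).
$$

By the triangle inequality, at most one $\theta_{P_j}$ is at distance less than $\delta$ from the estimate. Every other index has $L_j\ge1$, so

$$
\sum_{j=1}^JJ^{-L_j}\le1+\frac{J-1}J\le2. \tag{3}
$$

By concavity of the logarithm,

$$
\sum_{j:\,q_j>0}q_j\log\frac{J^{-L_j}}{q_j}\ \le\ \log\sum_{j:\,q_j>0}J^{-L_j}\ \le\ 1 .
$$

Taking expectations gives $H(Y\mid Z)-\mathbb E[L_Y]\log J\le1$, that is,

$$
\mathbb E[L_Y]\ \ge\ 1-\frac{I(Y;Z)+1}{\log J}.
$$

Finally, $\psi(\delta)\,\mathbb E[L_Y]$ is the average over $j$ of $r(\hat\theta;P_1,\dots,P_1,P_j)$, so it is at most the worst-case risk of the estimator. This proves (1), and (2) follows because $I(Y;W)\ge0$. ∎

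### A.2 Proof of Corollary 2

We use a standard bound (see Yang and Barron, 1999). Let $\nu$ be the law of $Z$, and let $\nu_j$ be its law given $Y=j$, so that $d\nu_j/d\nu=Jq_j$. Let $\nu_0$ be any law for which all $D_{\mathrm{KL}}(\nu_j\Vert\nu_0)$ are finite. Writing $d\nu_j/d\nu_0=Jq_j\cdot d\nu/d\nu_0$ and averaging the logarithms gives

$$
\frac1J\sum_{j=1}^JD_{\mathrm{KL}}(\nu_j\Vert\nu_0)=I(Y;Z)+D_{\mathrm{KL}}(\nu\Vert\nu_0)\ \ge\ I(Y;Z). \tag{4}
$$

With $\nu_0=P_1^k$, each divergence on the left is at most $k\alpha$. Now apply (1). ∎

### A.3 Proof of Theorem 3

Assume $\psi(\delta)>0$, and define $L_j$ as in Appendix A.1 with $W$ in place of $S$. Inequality (3) holds for every value of $(W,Z)$. We may also assume $\mathbb E[L_Y]<\infty$.

Let $\mu$ and $\nu$ be the laws of $W$ and $Z$, and put $p_j=\mathbb P(Y=j\mid W)$ and $q_j=\mathbb P(Y=j\mid Z)$. Given $Y=j$, the variables $W$ and $Z$ are independent, since the law of $Z$ given $(\pi,W)$ depends only on $Y$. By Bayes' rule, their conditional densities with respect to $\mu$ and $\nu$ are $Jp_j$ and $Jq_j$. Hence $p_Yq_Y>0$ almost surely, and by (3),

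$$
\mathbb E\,\frac{J^{-L_Y}}{p_Yq_Y}
=\frac1J\sum_{j=1}^J\iint_{\{p_jq_j>0\}}\frac{J^{-L_j}}{p_jq_j}\,(Jp_j)(Jq_j)\,d\mu\,d\nu\ \le\ 2J .
$$

Jensen's inequality for the logarithm yields

$$
H(Y\mid W)+H(Y\mid Z)-\mathbb E[L_Y]\log J\ \le\ 1+\log J .
$$

Substituting $H(Y\mid\cdot)=\log J-I(Y;\cdot)$ and rearranging gives the claim. ∎

### A.4 Proof of Theorem 4

Set $\delta^2=\frac1{36}\min\{1,d\sigma^2/(\gamma^2k)\}$, so that $4\delta<1$. Let $v_1,\dots,v_J$ be a maximal $2\delta$-separated subset of the ball of radius $4\delta$ about the origin. The balls of radius $2\delta$ around these points cover that ball, so comparing volumes gives $J\ge2^d$.

Apply (4) with $\nu_j=\mathcal N(Xv_j,\sigma^2I)$ and $\nu_0=\mathcal N(0,\sigma^2I)$. This gives

$$
I(Y;Z)\le(\log e)\max_j\frac{\Vert Xv_j\Vert^2}{2\sigma^2}\le\frac{12\gamma^2k\delta^2}{\sigma^2}\le\frac d3 .
$$

By (1) and $d\ge3$, we obtain $R^*_{LR}\ge\delta^2\big(1-\frac13-\frac1d\big)\ge\delta^2/3$. ∎

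## Appendix B: Upper bound proof

We prove Theorem 5 through the bias-variance decomposition, as Lucas et al. do, but compare the matrices in the positive semidefinite order.

**Eigenvalues.** By the singular value decomposition, the eigenvalues of $H_i$ are $t/(\sigma_\theta^2t+\sigma_1^2)$, where $t$ ranges over the eigenvalues of $X_i^\top X_i$. Let $h$ be the value of this expression at $t=ns_1^2$. Then $hI\preceq H_i\preceq\kappa^2hI$ and $T\preceq(Mh)^{-1}I$. It follows that

$$
\frac{Mn}{n(M+1)\sigma_\theta^2+\sigma_1^2/s_1^2}\,I\ \preceq\ G\ \preceq\ \sigma_\theta^{-2}I .
$$

Since $\kappa\ge1$, we have $F+G\succeq\lambda I$.

**Variance.** From $\sigma_1^2V_i^{-2}\preceq V_i^{-1}$ we get

$$
\operatorname{Cov}(\hat\tau)\preceq T\Big(\sum_iH_i\Big)T=T\preceq G^{-1}.
$$

As $y$ and $\hat\tau$ are independent, $\operatorname{Cov}(\sigma^{-2}X^\top y+G\hat\tau)\preceq F+G$. Thus $\operatorname{Cov}(\hat\theta)\preceq(F+G)^{-1}$, whose trace is at most $d/\lambda$.

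**Bias.** Taking expectations in the definition of $\hat\theta$ gives

$$
\mathbb E\hat\theta-\theta=(F+G)^{-1}\,G\,T\sum_{i=1}^MH_i(\theta_i-\theta).
$$

Since $\Vert\theta_i-\theta\Vert\le2$, its norm is at most

$$
\frac1\lambda\cdot\frac1{\sigma_\theta^2}\cdot\frac1{Mh}\cdot2M\kappa^2h=\frac{2\kappa^2}{\sigma_\theta^2\lambda}.
$$

Adding the variance and the squared bias completes the proof. ∎
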